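\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\noindent{\Large\bf Absence of steady states in threshold-linear networks with bounded clique size and strong inhibition}\\

\noindent Claude. Autonomous unpublished manuscript

\paragraph{Abstract.}
Morrison, Degeratu, Itskov and Curto proved that a combinatorial threshold-linear network on an oriented graph with no sinks has no stable fixed points when the inhibition ratio $q=\delta(1-\eps)/\eps$ exceeds $1$. A graph is oriented exactly when all of its cliques are single vertices. We extend their theorem to graphs whose cliques have at most $\omega$ vertices, under conditions that do not involve the number of neurons. If $q>2\omega-1$, there are no stable fixed points provided that every set of at most $\omega(q-1)/(q-2\omega+1)$ vertices has a common out-neighbor, or target. If $q>3\omega-2$, or if $q\ge(2+\eta)\omega$ with $\omega$ large in terms of $\eta>0$, there are no stable fixed points if and only if every clique has a target. As conditions on $q$, the threshold $2\omega-1$ in the first result and the constant $2$ in the second are best possible. Indeed, for $\omega\ge2$, $\delta<(2\omega-1)\eps$ and any $k$, we construct a network that has a stable fixed point although its cliques have at most $\omega$ vertices and every set of at most $k$ vertices has a target.

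\tableofcontents

\section{Introduction}

A network that is meant to generate a rhythm must not come to rest. One would like to certify this from the wiring diagram alone. The difficulty is that a network of $n$ neurons has exponentially many subsets that might stay active at a steady state, and the stability of each is a question about the spectrum of a non-symmetric matrix. When can all of these states be excluded by looking only at small pieces of the graph?

Morrison, Degeratu, Itskov and Curto \cite{MDIC} gave an answer for threshold-linear networks (TLNs). Their combinatorial model (CTLN) is specified by a directed graph and two weights $\eps,\delta$, which are called legal if $q=\delta(1-\eps)/\eps>1$. They showed that for legal parameters, a graph with no bidirectional edges and no sinks yields no stable fixed points. They also showed that a clique supports a stable fixed point exactly when it has no target, and conjectured that no other supports occur. The conjecture would have extended their theorem to every graph in which all cliques have targets.

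The conjecture holds for symmetric graphs \cite{CM}. Curto, Geneson and Morrison \cite{CGM} proved it for $n\le4$ and for $q>n^2-n-1$, and they excluded sparse graphs and near-cliques as stable supports. Geneson \cite{Gen} then found a counterexample on six neurons, and improved the sufficient condition to $q\ge n-2-(n-3)\eps/2$. Liu \cite{Liu1,Liu2} showed that counterexamples exist for arbitrarily large $q$, and even for $q$ of order $(\log n)^2$. Thus no condition on $q$ alone works for all graphs, while Geneson's condition covers only boundedly many neurons once the parameters are fixed.

Liu's graphs contain very large cliques. We show that the amount of inhibition needed is controlled by the size $\omega$ of the largest clique, however large the network is. Theorems~\ref{thm:tln} and~\ref{thm:local} exclude stable fixed points by a condition on sets of bounded size, for general TLNs and for CTLNs with $q>2\omega-1$. For $\omega=1$ they reduce to the theorems of \cite{MDIC}. Theorem~\ref{thm:clique} gives a necessary and sufficient condition when $q>3\omega-2$, and when $q\ge(2+o(1))\omega$: every clique must have a target. Theorem~\ref{thm:sharp} shows that for every $\omega\ge2$ and every $q<2\omega-1$, both CTLN results fail when $\eps$ is small.

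Theorems~\ref{thm:tln} and~\ref{thm:local} and the bound $3\omega-2$ have short proofs. They combine Tur\'an's theorem with Geneson's bound and with the principle, already present in \cite{CGM,Gen,Liu2}, that a stable support cannot miss many edges. Most of the work goes into the other two statements. To lower $3$ to $2+o(1)$, we use the integrality of the characteristic polynomials of zero-one matrices. For the matching construction, we realize the ``stabilization by rotation'' of Crauel, Damm and Ilchmann \cite{CDI} inside zero-one matrices, with Hadamard matrices supplying the large gain.

\section{Preliminaries}

\subsection{Competitive TLNs}

We study the system
\begin{equation}\label{eq:tln}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^nW_{ij}x_j+\theta\Big]_+,\qquad i\in[n],
\end{equation}
with uniform input $\theta>0$. It is \emph{competitive} if $W_{ij}\le0$ and $W_{ii}=0$, and then its activity is bounded \cite[Lemma 2.1]{MDIC}. The \emph{support} of a fixed point $x$ is the nonempty set $\sigma=\{i:x_i>0\}$. The fixed point equations say that $(I-W_\sigma)x_\sigma=\theta\one$, and that the input $\sum_jW_{\ell j}x_j+\theta$ is nonpositive for each $\ell\notin\sigma$.

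A matrix is \emph{positive stable} if all its eigenvalues have positive real part. We call a fixed point \emph{stable} if $I-W_\sigma$ is positive stable. For networks that are nondegenerate in the sense of \cite{MDIC}, this is the usual exponential stability. Our proofs do not otherwise use nondegeneracy.

The graph $G_W$ has an edge $j\to i$ when $i\ne j$ and $W_{ij}>-1$. A \emph{clique} is a nonempty set of vertices that are pairwise joined in both directions. A graph is \emph{oriented} if it has no bidirectional edges. A \emph{target} of a set $\sigma$, which need not be a clique, is a vertex outside $\sigma$ that receives an edge from every vertex of $\sigma$. So a graph has no sinks exactly when every one-element set has a target.

\subsection{The CTLN model}

Let $G$ be a simple directed graph, $0<\eps<1$ and $\delta>0$. The CTLN of $G$ has, for $i\neq j$, the weight $W_{ij}=-1+\eps$ if $j\to i$ and $W_{ij}=-1-\delta$ otherwise. Let $B$ be the matrix of \emph{missing} edges: $B_{ij}=1$ if $i\ne j$ and $j\not\to i$, and $B_{ij}=0$ otherwise. With $J$ the all-ones matrix,
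\begin{equation}\label{eq:B}
I-W=(\eps+\delta)(B+aI+yJ),\qquad a=\frac{\eps}{\eps+\delta},\quad y=\frac{1-\eps}{\eps+\delta}.
\end{equation}
We measure inhibition by the ratio $q$ of \cite{Gen} and by a close relative $\rho$:
\begin{equation}\label{eq:rho}
q=\frac{\delta(1-\eps)}{\eps},\qquad
\rho=\frac{(1-\eps)(\eps+\delta)}{\eps(2-\eps)}=1+\frac{q-1}{2-\eps},\qquad
\frac1\rho=2a+\frac{a^2}{y}.
\end{equation}
The \emph{legal range} is $q>1$. In this range $\rho>(q+1)/2$ and $a<1/2$.

\section{Mathematical results}

We first give sufficient conditions for the absence of stable fixed points, then an exact criterion, and finally the matching obstruction. All proofs are in Section~\ref{sec:proofs}.

\subsection{Networks with no stable fixed points}

For general weights, targets are replaced by a form of the domination introduced in \cite{CGM19}. Call a set $\sigma$ \emph{dominated} if there are $i\in\sigma$ and $\ell\notin\sigma$ such that $W_{\ell i}>-1$ and $W_{\ell j}\ge W_{ij}$ for all $j\in\sigma\setminus\{i\}$.

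\begin{theorem}\label{thm:tln}
Consider a competitive TLN with uniform input, and let $\alpha<1<\beta$. Suppose that:
\begin{itemize}
\item[(i)] every clique of $G_W$ has at most $\omega$ vertices;
\item[(ii)] $W_{ij}W_{ji}\ge\alpha$ whenever $i\leftrightarrow j$, and $W_{ij}W_{ji}\ge\beta$ for all other pairs $i\ne j$;
\item[(iii)] the number $\rho=(\beta-\alpha)/(1-\alpha)$ exceeds $\omega$.
\end{itemize}
Then every stable fixed point has at most $k=\omega(\rho-1)/(\rho-\omega)$ active neurons. If every nonempty set of at most $k$ vertices is dominated, there are no stable fixed points.
\end{theorem}

Under the hypotheses of \cite[Theorem 3.3]{MDIC}, all products $W_{ij}W_{ji}$ exceed $1$ and $\omega=1$. Then $k=1$, and a singleton is dominated exactly when it is not a sink, so we recover that theorem.

In a CTLN with legal parameters we may take $\alpha=(1-\eps)^2$ and $\beta=(1-\eps)(1+\delta)$, which gives the $\rho$ of \eqref{eq:rho}. Any set with a target is dominated. Since $k$ is nonincreasing in $\rho$ and $\rho>(q+1)/2$, we obtain the following.

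\begin{theorem}\label{thm:local}
Let $G$ be a graph whose cliques have at most $\omega$ vertices, and consider a CTLN on $G$ with $q>2\omega-1$. If every nonempty set of at most
\[
\frac{\omega(q-1)}{q-2\omega+1}
\]
vertices has a target, then the network has bounded activity and no stable fixed points.
\end{theorem}

For $\omega=1$ the hypotheses say that $G$ is oriented, the parameters are legal, and there are no sinks. This is \cite[Theorem 3.4]{MDIC}.

\subsection{An exact criterion}

With somewhat stronger inhibition, only cliques need to be checked.

\begin{theorem}\label{thm:clique}
For each $\eta>0$ there is an integer $\omega_0(\eta)$ with the following property. Let $G$ be a graph whose cliques have at most $\omega$ vertices, and consider a CTLN on $G$ such that either
\begin{itemize}
\item[(a)] $q>3\omega-2$, or
\item[(b)] $q\ge(2+\eta)\omega$ and $\omega\ge\omega_0(\eta)$.
\end{itemize}
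Then the supports of stable fixed points are exactly the cliques without a target. In particular, the network has no stable fixed points if and only if every clique has a target.
\end{theorem}

Neither condition involves the number of neurons, and $\omega_0$ does not depend on $\eps$ or $\delta$.

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $\omega\ge2$ and $k\ge1$ be integers, and let $0<\eps<1$ and $0<\delta<(2\omega-1)\eps$. There is a graph $G$ such that:
\begin{itemize}
\item[(i)] its vertices can be split into $\omega$ classes that each induce an oriented graph, so its cliques have at most $\omega$ vertices;
\item[(ii)] every set of at most $k$ vertices has a target;
\item[(iii)] the CTLN on $G$ has a stable fixed point, at which all inactive neurons receive strictly negative input.
\end{itemize}
\end{theorem}

Given $q<2\omega-1$, the choice $\delta=q\eps/(1-\eps)$ satisfies the hypothesis for all small $\eps$. Hence the threshold in Theorem~\ref{thm:local} cannot be lowered, even if the bound on the size of the sets is replaced by an arbitrary function of $\omega,\eps,\delta$. Taking $k=\omega$ shows that Theorem~\ref{thm:clique} also fails for such $q$. So if $q_c(\omega)$ is the infimum of all $q_0$ such that the conclusion of Theorem~\ref{thm:clique} holds whenever $q>q_0$, then for $\omega\ge2$
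\[
2\omega-1\le q_c(\omega)\le3\omega-2,\qquad\text{and}\qquad\lim_{\omega\to\infty}\frac{q_c(\omega)}{\omega}=2 .
\]

These conclusions do not depend on degenerate parameters. By (iii), the fixed point is exponentially stable and survives small changes of $(\eps,\delta)$. Almost every such change makes the network nondegenerate, because the relevant determinants are polynomials in $(\eps,\delta)$ that do not vanish at $\delta=-\eps$.

\section{Examples and discussion}

Consider graphs of any size in which no three vertices are pairwise joined in both directions, so that $\omega=2$.

For $\eps=0.1$ and $\delta=0.5$ we have $q=4.5$. By Theorem~\ref{thm:clique}, there are no stable fixed points exactly when the graph has no sinks and each bidirectional pair has a common out-neighbor. At these parameters the bound of \cite{Gen} applies only to $n\le6$.

For $\eps=0.1$ and $\delta=0.4$ we have $\rho=45/19$. By Theorem~\ref{thm:tln}, no stable fixed point has more than seven active neurons.

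For the standard parameters $\eps=0.25$ and $\delta=0.5$ of \cite{MDIC}, we have $\delta<3\eps$. By Theorem~\ref{thm:sharp}, the smallest support of a stable fixed point can be arbitrarily large.

Two questions remain open. We do not determine $q_c(\omega)$ exactly for any $\omega\ge2$. Also, for a fixed $\eps$, we do not decide whether stable supports have bounded size when $\delta\ge(2\omega-1)\eps$ but $\rho\le\omega$. This interval of ratios $\delta/\eps$ shrinks to a point as $\eps\to0$.

\section{Proofs}\label{sec:proofs}

We write $e_j$ for the $j$th elementary symmetric function. Applied to the eigenvalues of a matrix, it is the sum of the principal $j\times j$ minors. If a list of numbers $\nu_i$ is closed under conjugation and lies in the open right half-plane, then $\prod_i(1+\nu_iz)$ has positive coefficients, as one sees by pairing conjugates. We call this the \emph{coefficient test}. The Euclidean norm is $|\cdot|$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

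\subsection{Proof of Theorem~\ref{thm:tln}}

By Tur\'an's theorem \cite{Tur}, an undirected graph on $m$ vertices with no complete subgraph on $\omega+1$ vertices has at most $(1-1/\omega)m^2/2$ edges. So if all cliques have at most $\omega$ vertices, then any $m$ vertices contain at least
\begin{equation}\label{eq:turan}
\frac{m(m-\omega)}{2\omega}
\end{equation}
pairs that are not bidirectional.

\begin{proof}[Proof of Theorem~\ref{thm:tln}]
Let $\sigma$ support a stable fixed point $x$, and let $m=|\sigma|$. If $m=1$ then $m\le k$. If $m\ge2$, the coefficient test for $I-W_\sigma$ and \eqref{eq:turan} give
\[
0<\sum_{\{i,j\}\subseteq\sigma}(1-W_{ij}W_{ji})\le\binom m2(1-\alpha)-\frac{m(m-\omega)}{2\omega}(\beta-\alpha).
\]
Thus $\rho(m-\omega)<\omega(m-1)$, which means $m<k$.

Suppose that $\sigma$ is dominated, with $i$ and $\ell$ as in the definition. The input to $\ell$ is
\[
\theta+\sum_{j\in\sigma}W_{\ell j}x_j>\theta+\sum_{j\in\sigma\setminus\{i\}}W_{ij}x_j-x_i=0,
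\]
which contradicts the fixed point equations.
\end{proof}

\subsection{Two lemmas on small stable supports}

In this subsection we consider a CTLN on $n$ vertices with $N$ missing edges, and put $Z=B+yJ$. By \eqref{eq:B}, the matrix $I-W$ is positive stable exactly when every eigenvalue of $Z$ has real part greater than $-a$. Write $e_j$ for the symmetric functions of these eigenvalues. Summing principal minors gives
\begin{equation}\label{eq:e12}
e_1=yn,\qquad e_2\le-yN .
\end{equation}

The first lemma is Geneson's bound \cite[Theorem 4.1]{Gen}, expressed in terms of $\rho$. We include a condensed version of his proof.

\begin{lemma}[Geneson]\label{lem:gen}
If $q>1$, $G$ is not a clique, and the CTLN has a stable fixed point of full support, then $n>2\rho+1$.
\end{lemma}

\begin{proof}
The fixed point satisfies $(B+aI)x=c\one$ with $x>0$, and so $c>0$. If $B_{ij}=1$ then $ax_j<x_j<c$, so row $j$ of $B$ is nonzero. Let $h\ge2$ be the number of nonzero rows.

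Suppose $N=h$. Then each nonzero row has a single one, and following these entries leads to a cycle of some length $\ell\ge2$. Each $\ell$th root of unity $\zeta\ne1$ then has a left eigenvector of $B$ that is supported on the cycle and sums to zero. So $\zeta$ is an eigenvalue of $Z$. One such root has real part at most $-1/2<-a$, a contradiction. Hence $N\ge h+1$.

The rank of $Z$ is at most $r=\min(h+1,n)\le N$. Take $r$ eigenvalues including all the nonzero ones, and add $a$ to each. The coefficient test, \eqref{eq:e12} and \eqref{eq:rho} give
\[
0<e_2+(r-1)ae_1+\binom r2a^2\le y\Big(-N+\frac{(r-1)n}{2\rho}\Big).
\]
Therefore $2\rho<n(r-1)/r\le n-1$.
\end{proof}

The second lemma deals with supports whose size is a bounded multiple of $\rho$.

\begin{lemma}\label{lem:sparse}
For each $c>0$ there is $n_0$ such that the following holds for all $\eps,\delta$. If $n\ge n_0$, $\rho\ge cn$ and $I-W$ is positive stable, then $N<n/2$.
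\end{lemma}

\begin{proof}
Suppose there is a sequence of counterexamples with $n\to\infty$. The parameters may vary along the sequence. The letter $C$ denotes constants that depend only on $c$. By \eqref{eq:rho},
\begin{equation}\label{eq:small}
na\le\frac1{2c},\qquad na^2\le\frac yc .
\end{equation}

Consider any list $\lambda$ of numbers that is closed under conjugation, and put $\Delta=\sum_j\max(-\re\lambda_j,0)$. Then $\sum\lambda_j^2\le\sum(\re\lambda_j)^2\le(e_1(\lambda)+\Delta)^2+\Delta^2$, and so
\begin{equation}\label{eq:Delta}
-e_2(\lambda)\le e_1(\lambda)\Delta+\Delta^2 .
\end{equation}
Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $Z$, and let $r$ be the number of nonzero ones. For this list $\Delta\le ra$, so \eqref{eq:e12} and \eqref{eq:Delta} give $N\le nr(a+a^2/y)\le r/c$. Thus
\begin{equation}\label{eq:Nr}
N\le n/c,\qquad r\ge cn/2 .
\end{equation}
We will contradict \eqref{eq:Delta} for the roots of a derivative of the characteristic polynomial.

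\medskip\noindent\emph{Step 1: most eigenvalues are small.}
Let $\mu_1$ be the Perron root of $Z$. The row sums show that $yn\le\mu_1\le(y+1)n$. We claim that, along a subsequence,
\begin{equation}\label{eq:step1}
\sum_{j\ge2}|\mu_j|=o(n).
\end{equation}
Since $\sum_{j\ge2}\mu_j=yn-\mu_1\le0$, we have $\sum_{j\ge2}|\re\mu_j|\le2na\le1/c$. Let $u$ be a unit Perron eigenvector, $P=I-uu^T$ and $Z'=PZP$. The eigenvalues of $Z'$ are $0,\mu_2,\dots,\mu_n$. Taking traces gives $y|P\one|^2=\tr Z'+u^TBu\le\sqrt N$. It follows that
\begin{equation}\label{eq:Zprime}
\|Z'-B\|_1\le3\sqrt N,\qquad\sum_{j\ge2}|\mu_j|^2\le\|Z'\|_F^2\le4N .
\end{equation}

Let $\deg i$ be the sum of row $i$ and column $i$ of $B$. Define the \emph{level} of a nonzero entry $(i,j)$ to be $\max(\deg i,\deg j)$. Pass to a subsequence along which, for every integer $D$, the number of entries of level at most $D$, divided by $n$, converges. The limits are nondecreasing in $D$ and bounded. So for any $\zeta>0$ there is $D\ge2/c$ such that, for each fixed $D'>D$ and all large $n$, at most $\zeta n$ entries have level in $(D,D']$.

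Put $z=1/(2D)$. Split $B=B_1+B_2+B_3$ according to whether the level is at most $D$, in $(D,D']$, or above $D'$. Then $\|B_1\|\le D$ and $\|B_2\|_F^2\le\zeta n$. The matrix $B_3$ is a sum of partial rows and columns belonging to vertices of degree above $D'$, so
\[
\|B_3\|_1\le\sum_{\deg i>D'}2\sqrt{\deg i}\le4N/\sqrt{D'} .
\]
We can therefore fix $D'$ so that $\|Z'-B_1-B_2\|_1\le\zeta zn$ for large $n$.

The matrix $F=(I-zB_1)^{-1}$ is entrywise nonnegative with $\|F\|\le2$, and $\det(I-zB_1)=\exp(-\sum_{i\ge1} z^i\tr(B_1^i)/i)\le1$. Write
\[
I-zZ'=(I-zB_1)(I+K+K'),\qquad K=-zFB_2,\quad K'=-zF(Z'-B_1-B_2).
\]
Note that $\tr K\le0$. Applying $\log s\le s-1$ and then $s-1\le(s^2-1)/2$ to singular values, we get
\[
\log|\det(I-zZ')|\le\|I+K\|_1-n+\|K'\|_1\le\tr K+\tfrac12\|K\|_F^2+\|K'\|_1\le4\zeta z^2n .
\]
On the other hand, $|1-z\mu_j|^2\ge(1+z^2|\mu_j|^2)(1-2z|\re\mu_j|)$, and $\sum_{j\ge2}2z|\re\mu_j|\le1/2$. Hence
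\[
\sum_{j\ge2}\log(1+z^2|\mu_j|^2)\le8\zeta z^2n+1 .
\]
For fixed $0<t\le1$, it follows that at most $16\zeta n/t^2+o(n)$ eigenvalues have modulus at least $t$. Since $\zeta$ is arbitrary, their number is $o(n)$. Now \eqref{eq:Zprime} and the Cauchy--Schwarz inequality give \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: integrality.}
We claim that there is $h=o(n)$ such that
\begin{equation}\label{eq:step2}
|e_i|\le C^n|e_r|\qquad\text{for all }i>h .
\end{equation}
Since $J$ has rank one, $e_i=U_i+yV_i$, where the integers $U_i$ and $U_i+V_i$ are the corresponding coefficients for $B$ and $B+J$. These two matrices have trace norm at most $N+n$. The coefficients for a matrix $X$ are at most $\prod_j(1+|\lambda_j(X)|)\le\exp\|X\|_1$ in modulus, so $|U_i|,|V_i|\le C^n$.

Fix $0<\xi<c/2$ and $T>1$. By \eqref{eq:step1},
\[
|e_i|T^i\le\prod_j(1+T|\mu_j|)\le(1+y)\exp(o(n)).
\]
The integer $d=U_iV_j-U_jV_i$ satisfies both $d=e_iV_j-e_jV_i$ and $yd=U_ie_j-U_je_i$. Adding the two resulting bounds shows that $|d|\le4C^nT^{-\xi n}\exp(o(n))$ for $i,j\ge\xi n$. If $T$ is large, this forces $d=0$ for large $n$.

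So the vectors $(U_i,V_i)$ with $i\ge\xi n$ are integer multiples of one primitive vector, with multipliers of modulus at most $C^n$. The multiplier for $i=r$ is nonzero, because $e_r$ is the product of the nonzero eigenvalues. This gives $|e_i|\le C^n|e_r|$ for $i\ge\xi n$. As $C$ does not depend on $\xi$, we may let $\xi$ tend to zero slowly.

\medskip\noindent\emph{Step 3: the last coefficient is tiny.}
We claim that
\begin{equation}\label{eq:step3}
|e_r|\le(1+y)C^na^{r/3}.
\end{equation}
Add $2a$ to each nonzero eigenvalue. The resulting numbers $\nu_1,\dots,\nu_r$ lie in the open right half-plane, and no modulus has decreased. Order them by decreasing modulus, with conjugate pairs adjacent, and put $P_i=|\nu_1\cdots\nu_i|$. Choose $j\in\{\lfloor r/2\rfloor,\lfloor r/2\rfloor+1\}$ so that $\nu_1,\dots,\nu_j$ is closed under conjugation, and put $t=|\nu_j|$. By \eqref{eq:Nr} and \eqref{eq:step1}, $t=o(1)$.

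Applying the coefficient test to the first $j$ numbers and to the remaining ones gives
\[
P_j\le e_j(\nu)=\sum_{i\le j}\binom{r-i}{j-i}(2a)^{j-i}e_i .
\]
For $i\le h$ we use $|e_i|\le2^nP_i\le2^nP_jt^{i-j}$. For $i>h$ we use $|e_i|\le C^nP_r\le C^nP_jt^{r-j}$. Therefore
\[
1\le C^n\Big(t^{r-j}+\max_{i\le h}(2a/t)^{j-i}\Big).
\]
All the exponents in parentheses are at least $cn/5$ for large $n$. Since $t=o(1)$, the first term is negligible, and the second forces $t\le Ca$. Finally, $|e_r|\le P_jt^{r-j}$, and $P_j\le\prod_i(1+|\nu_i|)\le(1+y)C^n$ by \eqref{eq:step1}. This proves \eqref{eq:step3}.

\medskip\noindent\emph{Step 4: differentiation.}
Let $m=\lfloor r/10\rfloor$, and differentiate the characteristic polynomial of $Z$ exactly $n-m$ times. By the Gauss--Lucas theorem, the roots $\lambda_1,\dots,\lambda_m$ of the result have real parts greater than $-a$. Their symmetric functions are $e_i'=e_i\binom mi/\binom ni$. So $|e_i'|\le|e_i|$, and by \eqref{eq:e12}, \eqref{eq:Nr} and $N\ge n/2$,
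\[
e_1'=ym,\qquad-e_2'\ge yn/C .
\]
Let $\M(t)=\prod_j\max(1,|\lambda_j|/t)$. Expanding the product $\prod_j(1+|\lambda_j|/t)$, and using Jensen's formula, gives the standard bounds for the Mahler measure:
\[
2^{-m}\sum_i|e_i'|t^{-i}\le\M(t)\le\sum_i|e_i'|t^{-i}.
\]
The roots have mean $y$, so $\M(a^2)\ge\max(1,y)$. We split the sum at $i=h$ and use \eqref{eq:step2}, \eqref{eq:step3} and $3m\le r/3$ to obtain
\[
\M(a^3)\le a^{-h}2^m\M(a^2)+(1+y)C^na^{r/3-3m}\le C^na^{-h}\M(a^2).
\]
Each root of modulus at least $a^2$ contributes a factor $1/a$ to $\M(a^3)/\M(a^2)$, and every other root contributes at least $1$. So the number of roots of modulus at least $a^2$ is at most $h+n\log C/\log(1/a)=o(n)$.

For the list $\lambda$ we thus have $\Delta\le o(n)a+na^2=o(na)$. By \eqref{eq:Delta} and \eqref{eq:small},
\[
yn/C\le ym\cdot o(na)+o(n^2a^2)=o(yn),
\]
which is a contradiction.
\end{proof}

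\subsection{Proof of Theorem~\ref{thm:clique}}

\begin{proof}
Cliques are handled by the calculation in \cite[Theorem 3.5]{MDIC}. A clique with a target is dominated, so it supports no fixed point. If a clique $\sigma$ has no target, give each of its neurons the value $\theta/(\eps+(1-\eps)|\sigma|)$. Every outside input is then at most $-\delta$ times this value, and $I-W_\sigma=\eps I+(1-\eps)J$ is positive definite. So $\sigma$ supports a stable fixed point.

Now suppose that a non-clique $\sigma$ of size $m$ supports a stable fixed point. In both cases the parameters are legal and $\rho>\omega$. Lemma~\ref{lem:gen}, applied to the graph induced on $\sigma$, and Theorem~\ref{thm:tln} give
\begin{equation}\label{eq:window}
2\rho+1<m\le\frac{\omega(\rho-1)}{\rho-\omega}.
\end{equation}
Since $(2\rho+1)(\rho-\omega)-\omega(\rho-1)=\rho(2\rho+1-3\omega)$, this requires $2\rho+1<3\omega$. In case (a), however, $2\rho+1>q+2>3\omega$.

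In case (b) we have $\rho-\omega\ge\eta\omega/2$, so \eqref{eq:window} gives $\rho\ge\eta m/2$ and $m>2\omega$. By \eqref{eq:turan}, more than $m/2$ edges are missing inside $\sigma$. This contradicts Lemma~\ref{lem:sparse} with $c=\eta/2$, once $2\omega_0\ge n_0$.
\end{proof}

\subsection{Building blocks for stable networks}

We now fix $\omega,k,\eps,\delta$ as in Theorem~\ref{thm:sharp}, and put $\gamma=1/\omega$. The hypothesis on $\delta$ says that $\gamma/2<a<1$.

We will construct the matrix $B$ of missing edges, together with a coloring of the vertices by $\omega$ colors. Say that distinct vertices $u,v$ are \emph{separated} if $B_{uv}+B_{vu}\ge1$. We need all pairs of the same color to be separated.

The vertices are divided into \emph{cells} of size $f$, each having $\gamma f$ vertices of every color. Each $f\times f$ block of $B$ will have constant row sums. Then the vectors that are constant on cells form an invariant subspace, on which $B$ acts by the matrix $Q$ of these row sums. We call the map induced on the quotient space the \emph{transverse part} of $B$. This standard reduction is also used in \cite{Liu1}, where the cells are cliques. Here cells contain only small cliques, and both parts of the spectrum have to be stabilized.

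The tool for both parts is the following estimate. It expresses the principle of \cite{CDI} that fast rotation averages out damping.

\begin{lemma}\label{lem:rot}
Let $E$ be a normal matrix whose distinct eigenvalues are at least $\Delta$ apart. Suppose that $\re u^*Ru\ge\eta|u|^2$ for every eigenvector $u$ of $E$, where $\eta>0$. Then for all $\lambda\in\CC$ and all $v$,
\[
\re v^*Rv\ge\frac\eta2|v|^2-\frac{C}{\Delta^2}\,|(E-\lambda)v|^2,
\]
where $C$ depends only on $\eta$ and $\|R\|$.
\end{lemma}

\begin{proof}
Write $v=u+v'$, where $u$ is the orthogonal projection onto the eigenspace of an eigenvalue nearest to $\lambda$. The other eigenvalues are at least $\Delta/2$ from $\lambda$, so $|v'|\le2|(E-\lambda)v|/\Delta$. Moreover,
\[
\re v^*Rv\ge\eta|u|^2-2\|R\||u||v'|-\|R\||v'|^2\ge\frac\eta2|v|^2-\Big(\frac\eta2+\frac{2\|R\|^2}{\eta}+\|R\|\Big)|v'|^2 .\qedhere
\]
\end{proof}

Fast rotation with bounded entries comes from Sylvester's Hadamard matrix of order $4^r$. It is symmetric, has entries $\pm1$, and has eigenvalues $\pm2^r$. We first use it to stabilize the transverse part.

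\begin{lemma}\label{lem:module}
Let $f$ be a multiple of $\omega$, and let $d$ be an integer with $\gamma f/2\le d<a(f-1)$. For some $L$ there is a zero-one matrix with zero diagonal on $L$ colored cells, called a \emph{module}, such that:
\begin{itemize}
\item[(i)] all pairs of the same color are separated;
\item[(ii)] every block has constant row sums, and the $L\times L$ matrix $Q_0$ of these sums has diagonal entries $d$ and constant row sums;
\item[(iii)] all eigenvalues of the transverse part have real part greater than $-a$.
\end{itemize}
\end{lemma}

\begin{proof}
On each color class of one cell, place a tournament matrix with row sums at most $\gamma f/2$. Add off-diagonal ones until all row sums equal $d$. The average of the resulting matrix over all permutations of the cell is $d(J-I)/(f-1)$, which acts on $\one^\perp$ as $-d/(f-1)>-a$. List every permuted copy equally often, sufficiently many times, and append one more copy. This gives an odd number $m\ge3$ of copies $F_1,\dots,F_m$, each with its permuted coloring, and some $\eta>0$ such that
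\begin{equation}\label{eq:avg}
\frac1m\sum_{j=1}^m\re v^*(F_j+aI)v\ge\eta|v|^2\qquad\text{for }v\perp\one .
\end{equation}

Let $P$ be the cyclic shift of order $m$, and let $H$ be the Hadamard matrix of order $4^r$. The matrix $S=H\otimes(P-P^T)$ is skew-symmetric of order $L=4^rm$. Index the cells by $[4^r]\times[m]$, and give the cell $(i,j)$ the diagonal block $F_j$. For distinct cells $\ell,\ell'$, let the block $(\ell,\ell')$ be $I$, $J-I$ or $J$ according as $S_{\ell\ell'}$ is $1$, $-1$ or $0$. Any two vertices in different cells are then separated, which gives (i). Each row of $S$ has $4^r$ entries of each sign, which gives (ii).

Identify $\CC^f/\langle\one\rangle$ with $\one^\perp$. The three kinds of block induce $I$, $-I$ and $0$, and $F_j$ induces its compression $\tilde F_j$ to $\one^\perp$. After diagonalizing $H$, the transverse part plus $aI$ becomes a direct sum of matrices $E+R$, where
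\[
E=\pm2^r(P-P^T)\otimes I,\qquad R=\diag(\tilde F_1,\dots,\tilde F_m)+aI .
\]
Because $m$ is odd, the eigenvalues $2\sqrt{-1}\sin(2\pi j/m)$ of $P-P^T$ are distinct. Each eigenvector has entries of equal modulus. So \eqref{eq:avg} verifies the hypothesis of Lemma~\ref{lem:rot}. If $(E+R)v=\lambda v$ and $|v|=1$, then $|(E-\lambda)v|\le\|R\|$, and hence $\re\lambda=\re v^*Rv\ge\eta/2-O(4^{-r})$. This is positive for large $r$.
\end{proof}

Next we choose the row sums of the blocks joining different modules.

\begin{lemma}\label{lem:Q}
There are $f$, $d$ and a module as in Lemma~\ref{lem:module}, and an integer matrix $Q$ with at least two diagonal blocks, all equal to $Q_0$, such that:
\begin{itemize}
\item[(i)] all entries outside the diagonal blocks lie in $[0,f-2k-3]$, and those above the diagonal blocks are at least $\gamma f$;
\item[(ii)] $A=Q+aI+yfJ$ is positive stable, and all entries of $A^{-1}\one$ are positive.
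\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a real template.}
Let $p$ be a large even integer, and let $\eta>0$ be a small rational number. Define a $p\times p$ matrix by
\[
Y^0_{ii'}=\eta+\begin{cases}
\gamma&\text{if }i<i'\text{ or }i=i'=p,\\
\gamma/2+\eta&\text{if }i=i'<p,\\
0&\text{if }i>i'.
\end{cases}
\]
Its last column is constant. Its symmetric part is $(\gamma/2+\eta)J+\diag(\eta,\dots,\eta,\gamma/2)$, which is positive definite. Since $\gamma<1$ and $\gamma/2<a$, we can fix $p$ and $\eta$ so that $\gamma+2\eta<1$ and $\gamma/2<\tr Y^0/p<a$.

Let $\ee_i$ denote the standard basis vectors. For rational $\tau>0$, put $x=(\tau,\dots,\tau,1)^T$ and
\[
Y=Y^0-\tau Y^0(\one-\ee_p)\ee_p^T,\qquad X=\frac\gamma2\sum_{i<p}(\ee_i-\tau\ee_p)(\ee_i-\tau\ee_p)^T .
\]
Then $X$ is symmetric, $Xx=0$, and $Yx=Y^0\ee_p=(\gamma+\eta)\one$. The strict inequalities
\begin{equation}\label{eq:box}
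0<Y_{ii'}\pm X_{ii'}<1,\qquad Y_{ii'}\pm X_{ii'}>\gamma\quad(i<i'),\qquad Y_{ii}+X_{ii}>\gamma
\end{equation}
hold at $\tau=0$. Fix $\tau>0$ so small that they still hold, that $\gamma/2<\tr Y/p<a$, and that $\re v^*Yv\ge c|v|^2$ for some $c>0$ and all $v$.

Fix a rational $\beta$ with $\tr Y/p<\beta<a$. Choose $f$ such that $\gamma f$, $d=\beta f$, $fX$ and $fY$ are integral. Take it so large that every inequality in \eqref{eq:box} has margin at least $(2k+6)/f$, and
\begin{equation}\label{eq:f}
d<a(f-1),\qquad d-\frac{f\tr Y}{p}-1\ge4,\qquad\frac{2|x|^2}{cf}<\frac{\tau^2}4 .
\end{equation}
Then fix a module from Lemma~\ref{lem:module}, with $L$ cells.

\medskip\noindent\emph{Step 2: the matrix $Q$.}
On $\CC^p\otimes\CC^L$, let
\[
R_0=\sum_{i=1}^p\ee_i\ee_i^T\otimes(Q_0-fY_{ii}J_L-I_L),
\]
and fix an integer $w\ge4(\|R_0\|+1)$. The last parameter is a large integer $r$. Constants in $O(\cdot)$ may depend on everything fixed so far, but not on $r$.

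Let $H$ be the Hadamard matrix of order $4^r$, and let $K=4^{rL}$. For $\ell\in[L]$, let $H_\ell=H^{\otimes\ell}\otimes I$, of order $K$. These symmetric matrices commute, have entries in $\{0,\pm1\}$, and have eigenvalues $\pm2^{r\ell}$. Let $\Lambda$ be the Laplacian of the cycle of length $w$, whose kernel is spanned by $\one$. Let $T_m$ be the $m\times m$ matrix with $(i,i')$ entry $\sgn(i'-i)$.

We work on $\CC^p\otimes\CC^K\otimes\CC^w\otimes\CC^L$. The first three indices label the diagonal blocks, in lexicographic order. Let $R$ act as $R_0$ on the first and last factors and as the identity on the others. Put
\[
\Pi=I_p\otimes I_K\otimes\tfrac1wJ_w\otimes I_L,\qquad E=\sum_{\ell=1}^LT_p\otimes H_\ell\otimes\Lambda\otimes\ee_\ell\ee_\ell^T,
\]
\begin{equation}\label{eq:Q}
Q=fY\otimes J_{Kw}\otimes J_L+fX\otimes T_{Kw}\otimes J_L+R+w\Pi+E .
\end{equation}
This is an integer matrix. Since each $T_m$ has zero diagonal, the diagonal blocks are $fY_{ii}J_L+(Q_0-fY_{ii}J_L-I_L)+I_L=Q_0$. Outside these blocks, the last three terms change each entry by at most $3$. So (i) follows from \eqref{eq:box}.

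\medskip\noindent\emph{Step 3: an energy estimate.}
For a vector $v$, write $v_0=\Pi v$ and $v_1=v-v_0$. Let $\hat v\in\CC^p$ be obtained by summing $v$ over the last three indices. We claim that for large $r$, whenever $\lambda\in\CC$ and $(A-\lambda)v$ lies in the range of $\Pi$,
\begin{equation}\label{eq:energy}
\re v^*Av\ge cf|\hat v|^2+\frac w2|v_0|^2+|v_1|^2 .
\end{equation}

We have $T_{Kw}=T_K\otimes J_w+I_K\otimes T_w$. Multiplication on the left by $I-\Pi$ annihilates every term of $A$ with a factor $J_w$, and $E\Pi=\Pi E=0$. Hence
\begin{equation}\label{eq:quasi}
|(E-\lambda)v_1|=\big|(I-\Pi)(R+aI+fX\otimes I_K\otimes T_w\otimes J_L)v\big|=O(|v|).
\end{equation}
The second and last terms of \eqref{eq:Q} are skew-symmetric. Also, $aI+yfJ$ is positive definite and $R$ commutes with $\Pi$. Therefore
\begin{equation}\label{eq:partial}
\re v^*Av\ge cf|\hat v|^2+\frac{3w}4|v_0|^2+\re v_1^*Rv_1 .
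\end{equation}

Diagonalize $\Lambda$ and, simultaneously, all the $H_\ell$. This splits $\ker\Pi$ into orthogonal copies of $\CC^p\otimes\CC^L$. On each copy, $R$ acts as $R_0$, and $E$ acts as $\kappa T_p\otimes\diag(\pm2^{r},\dots,\pm2^{rL})$, where $\kappa$ is a nonzero eigenvalue of $\Lambda$.

The eigenvectors of $T_p$ are $u_\zeta=p^{-1/2}(\zeta^i)_{i\in[p]}$ with $\zeta^p=-1$. Its eigenvalues $(1+\zeta)/(1-\zeta)$ are distinct, and they are nonzero because $p$ is even. So for large $r$, the eigenvalues of $E$ on each copy are simple, and their distances from each other and from zero are at least a constant times $2^r$. The unit eigenvectors $u=u_\zeta\otimes\ee_\ell$ satisfy
\[
u^*R_0u=d-\frac{f\tr Y}p-1\ge4
\]
by \eqref{eq:f}. Apply Lemma~\ref{lem:rot} on each copy, sum, and use \eqref{eq:quasi}. This gives $\re v_1^*Rv_1\ge2|v_1|^2-O(4^{-r})|v|^2$. Together with \eqref{eq:partial} and $w\ge4$, it proves \eqref{eq:energy}.

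\medskip\noindent\emph{Step 4: stability and positivity.}
Applying \eqref{eq:energy} to eigenvectors shows that $A$ is positive stable. Next, recall that $Xx=0$, $Yx=(\gamma+\eta)\one$ and $\Lambda\one=0$, and that $Q_0$ has constant row sums. It follows that
\[
A(x\otimes\one)=c_0\one+b\otimes\one,\qquad\text{where }c_0>0\text{ and }b\otimes\one=(R+w\Pi+aI)(x\otimes\one).
\]
In particular $|b|\le2w|x|$. Let $v=-A^{-1}(b\otimes\one)$. Since $b\otimes\one$ lies in the range of $\Pi$, the estimate \eqref{eq:energy} applies with $\lambda=0$. Its left side is
\[
-b^T\hat v\le2w|x||\hat v|\le cf|\hat v|^2+\frac{w^2|x|^2}{cf}.
\]
Consequently
\[
\frac w2|v_0|^2+|v_1|^2\le\frac{w^2|x|^2}{cf}.
\]
Each entry of $v_0$ occurs at least $w$ times. Its square is therefore at most $|v_0|^2/w\le2|x|^2/(cf)<\tau^2/4$.

The same inequality shows that $|v|=O(1)$. So \eqref{eq:quasi} gives $|Ev_1|=O(1)$, and hence $|v_1|=O(2^{-r})<\tau/2$ for large $r$. All entries of $x$ are at least $\tau$. Thus $x\otimes\one+v$ has positive entries, and $A$ maps it to $c_0\one$.
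\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
Take $Q$ from Lemma~\ref{lem:Q}, and one copy of the module for each of its diagonal blocks. For cells $g,g'$ in different modules, define the block $(g,g')$ of $B$ as follows.
\begin{itemize}
\item If $g$ lies in the earlier module, put a one in every position whose row and column have the same color. This uses $\gamma f\le Q_{gg'}$ ones in each row. Add further ones until every row sum is $Q_{gg'}$.
\item If $g$ lies in the later module, use $f$ identical rows, each containing $Q_{gg'}$ ones.
\end{itemize}
All pairs of the same color are now separated. So in the graph $G_0$ whose missing edges are given by $B$, every color class induces an oriented graph.

On vectors that are constant on cells, $B+aI+yJ$ acts as $A$. The matrix $J$ and the blocks with identical rows induce zero on the quotient space. Thus the transverse part of $B+aI+yJ$ is block triangular, and its diagonal blocks are positive stable by Lemma~\ref{lem:module}(iii). By \eqref{eq:B} and Lemma~\ref{lem:Q}(ii), the CTLN on $G_0$ has a stable fixed point $x^*$ of full support, which is constant on cells.

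It remains to add targets. By a theorem of Erd\H{o}s \cite{Erd}, there is a finite tournament $\mathcal T$ in which every set of at most $k$ vertices has a target. Add a vertex $(t,S)$ for every $t\in\mathcal T$ and every set $S$, possibly empty, of at most $k$ vertices of $G_0$. Let it receive edges from the vertices of $S$, and from all $(t',S')$ with $t'\to t$. Call the resulting graph $G$.

No new bidirectional edges appear, so we may color the new vertices arbitrarily, and (i) holds. Given a set of at most $k$ vertices of $G$, let $S$ be its part in $G_0$, and let $t$ be a target in $\mathcal T$ of the first coordinates of the rest. Then $(t,S)$ is a target of the set, which gives (ii).

Extend $x^*$ by zero, and let $m=\one^Tx^*$. Each coordinate of $x^*$ is at most $m/f$. Choose a vertex $u$ in a module whose total activity is at most $m/2$. By Lemma~\ref{lem:Q}(i), row $u$ of $B$ has at least $2k+3$ zeros in every cell outside that module. Hence $m-(Bx^*)_u\ge(2k+3)m/(2f)$. The fixed point equation at $u$ reads $\theta=(1-\eps)m+\eps x^*_u+(\eps+\delta)(Bx^*)_u$. So the input to $(t,S)$ is
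\begin{align*}
\theta-(1+\delta)m+(\eps+\delta)\sum_{j\in S}x_j^*
&=\eps x_u^*+(\eps+\delta)\Big(\sum_{j\in S}x_j^*-m+(Bx^*)_u\Big)\\
&\le(\eps+\delta)\frac mf\Big(k+1-\frac{2k+3}2\Big)<0 .
\end{align*}
Thus $x^*$ is a stable fixed point of the CTLN on $G$, and (iii) holds.
\end{proof}

\end{document}
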